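# The Oracle Cost of a Potential Function for Gradient Descent-Ascent in Nonconvex-PŁ Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how expensive it is to observe the progress of gradient descent-ascent with timescale separation (τ-GDA) in $L$-smooth zero-sum games whose maximizing player has a $\mu$-Polyak-Łojasiewicz (PŁ) objective. The standard potential for these dynamics involves an exact best response. Under strong concavity, a potential can instead be evaluated with one oracle query. We prove that the PŁ class has no such shortcut. Let $\kappa=L/\mu$ be large, and let the maximizer's learning rate be $\eta\le 2/L$. For every timescale separation, and in sufficiently high (polynomial) dimension, any deterministically evaluated quantity that strictly decreases along τ-GDA away from critical points, in every game of the class, needs either $\Omega(\kappa)$ sequential rounds of queries or a window of $\Omega(1/(\eta\mu))$ iterates. The quantity need not be continuous or approximate anything, and queries may be placed anywhere and return derivatives of all orders. For $\tau\ge7\kappa^2$ and $\eta\le 1/(4L)$, we give potentials that match the window bound, and that match the query bound when $\eta$ is of order $1/L$.

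## 1 Introduction

This paper concerns unconstrained zero-sum games
$$\min_{x\in\mathbb R^{d_1}}\ \max_{y\in\mathbb R^{d_2}} f(x,y),$$
where $f$ is $L$-smooth, may be nonconvex in $x$, and is either $\mu$-PŁ or $\mu$-strongly concave (SC) in $y$. Write $\kappa=L/\mu$ and $\phi(x)=\max_y f(x,y)$.

Fiez, Ratliff, Mazumdar, Faulkner and Narang [1] base their global analysis of τ-GDA on the potential $\phi(x)-\Gamma f(x,y)$, for a small constant $\Gamma$. It covers both classes, but evaluating it requires solving the inner problem. They therefore also seek a potential that can be monitored during a run. For nonconvex-SC games, they show that the cost $f$ itself decreases for certain learning rates [1, Lemma 3]. They give no counterpart for nonconvex-PŁ games.

We ask how far this idea can be taken. Is there *any* cheaply evaluated quantity that decreases along τ-GDA in every nonconvex-PŁ game?

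Hardness of the inner problem does not answer this question. Maximizing a PŁ function takes $\Omega(\kappa)$ queries [2]. Yet in a separable game $f_1(x)+f_2(y)$, the two-query quantity $f(x,0)-f(0,y)$ is a potential whenever both learning rates are below $2/L$. A potential only has to order consecutive iterates correctly.

### 1.1 Contributions

Below, $\eta$ is the learning rate of the maximizing player and $c>0$ is an absolute constant.

1) Theorem 1 is the main result. Let $\kappa$ be large, $\eta\le2/L$, and $\tau>0$ arbitrary. In sufficiently high dimension, no deterministic procedure that sees at most $c/(\eta\mu)$ consecutive iterates and makes at most $c\kappa$ rounds of queries evaluates a potential for all nonconvex-PŁ games. This holds for simultaneous and for alternating updates.

2) Theorem 2 gives upper bounds for simultaneous updates with $\tau\ge7\kappa^2$ and $\eta\le1/(4L)$. In this regime the necessary and sufficient window is $\Theta(1/(\eta\mu))$. When $\eta$ is of order $1/L$, the necessary and sufficient number of queries from a single iterate is $\Theta(\kappa)$. For nonconvex-SC games with the same learning rates, that number is one.

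3) Lemma 2 is an extension tool. Using one extra coordinate, it makes a smooth positive function globally PŁ while preserving it on a region where the PŁ inequality already holds.

### 1.2 Practical Motivation

**Example 1.** A line search accepts a step when a merit function decreases. Cheap merit functions support line search in nonconvex-SC games [3]. By Theorem 1, for any fixed learning rates in its range, a deterministic merit function using $o(\kappa)$ queries rejects the τ-GDA step somewhere in some nonconvex-PŁ game. This includes learning rates for which convergence is guaranteed.

**Example 2.** A training diagnostic may combine recent costs and gradients into one curve. With $\tau\ge7\kappa^2$ and $\eta\le 1/(4L)$, such a curve can be made monotone in every nonconvex-PŁ game, but its window must have length of order $1/(\eta\mu)$.

### 1.3 Organization

Section 2 reviews related work, and Section 3 defines the model. Sections 4 and 5 present the lower and upper bounds. Section 6 discusses their scope. The appendix contains the proofs.

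## 2 Related Work

Table 1: Cost of evaluating a potential for τ-GDA from a single iterate, for $\tau\ge7\kappa^2$ and $\eta=1/(8L)$.

| Class | Reference | Cost |
|---|---|---|
| Nonconvex-SC | [3]; Theorem 2(c) | one query |
| Nonconvex-PŁ | [1, Lemma 1] | an exact inner maximization |
| Nonconvex-PŁ | **Theorem 2(a)** | $O(\kappa)$ queries |
| Nonconvex-PŁ | **Theorem 1** | $\Omega(\kappa)$ rounds of queries |

**Computable Potentials.** The analyses of nonconvex-PŁ games in [1, 4, 5] use potentials containing exact inner maxima. For nonconvex-SC games, Ma, Xiao and Zhang [3] use $f$ plus a multiple of $\|\nabla_y f\|^2$. We include this potential only for comparison. For two-sided PŁ games, Rankawat et al. [6] construct a computable Lyapunov function on an enlarged state space and design a new algorithm around it. We know of no earlier lower bound on the cost of evaluating a potential for these dynamics.

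**Cycles.** Periodic orbits are a standard obstruction to Lyapunov functions [7]. Mourrat [8] shows that descent-ascent can fail to converge under PŁ conditions. Ha [9] shows that it can cycle in nonconvex-PŁ games when $\tau=o(\kappa^2)$. Those examples lie inside the class and cannot exist in the regime of Table 1. Our cycle lies outside the class, although each short piece of it appears to lie inside. This is why Theorem 1 covers every $\tau$.

**Oracle Lower Bounds.** Yue, Fang and Lin [2] give the tight bound for PŁ minimization. Pan and Li [10] give the tight bound for finding stationary points in nonconvex-PŁ games. These results concern finding a point and, as the separable example shows, do not bound the cost of a potential. We borrow several devices from this literature: a chain in the style of Carmon et al. [11], a rescaling of that chain as in [10], and the hiding of coordinates along random directions [12, 13].

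## 3 Preliminaries

**Notation.** We write $z=(x,y)$, and $\nabla_1,\nabla_2$ for the gradients in $x$ and $y$. Norms are Euclidean or operator norms. A point is *critical* if both gradients vanish. Two functions agree *near* a point if they agree on a neighborhood of it.

**Classes of Games.**

**Definition 1.** For $L\ge\mu>0$, the class $\mathcal G(L,\mu)$ consists of the $C^2$ functions $f$ with $\|\nabla^2f\|\le L$ such that $\phi(x)=\max_yf(x,y)$ is attained for every $x$, $\inf\phi>-\infty$, and
$$\|\nabla_2f(x,y)\|^2\ge2\mu\,(\phi(x)-f(x,y))\qquad\text{for all }(x,y).$$
The nonconvex-SC subclass consists of those $f$ with $\nabla_2^2f\preceq-\mu I$.

These games satisfy Assumption 1 and Definition 1 of [1].

**Learning Dynamics.** Given $\gamma,\tau>0$, set $\eta=\tau\gamma$. One step of τ-GDA is
$$T_f(x,y)=\big(x-\gamma\nabla_1f(x,y),\ y+\eta\nabla_2f(x,y)\big).$$
In the alternating variant, one player evaluates its gradient after the other has moved.

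**Monitors.**

**Definition 2.** For positive integers $W,N,B$, a *$(W,N,B)$-monitor* is a deterministic procedure of the following form.

- It receives the $W$ iterates $z,T_fz,\dots,T_f^{W-1}z$.
- It makes $N$ adaptive rounds of at most $B$ queries each. A query may be any point, and returns the value and all existing derivatives of $f$ there.
- It outputs a real number $V_f(z)$.

The procedure may depend on $L,\mu,\gamma,\tau$ and the dimensions. It is a *potential* for a class if $V_f(T_fz)<V_f(z)$ for every $f$ in the class and every noncritical $z$.

We impose no continuity, measurability, invariance, boundedness or rate of decrease. By assigning default queries and outputs, we regard a monitor as defined for arbitrary oracle answers.

**Remark 1.** The cost $f$ is not a potential at stable learning rates. For $f=\frac\mu2(x^2-y^2)$, a step from $(0,y)$ multiplies $y$ by $1-\eta\mu$. The cost therefore decreases only if $\eta>2/\mu$, and then the iterates diverge. Lemma 3 of [1], which takes $\eta\ge4/\mu$, lies in this range. For $2/L<\eta\le2/\mu$, the game $-\|y\|^2/\eta$ belongs to $\mathcal G(L,\mu)$ and has an orbit of period two, so no potential exists. Hence $\eta\le2/L$ is the range of interest.

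## 4 Lower Bound Analysis

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\tau>0$ and $0<\eta\le2/L$. Suppose that*
$$N\le c\kappa,\qquad W\le\frac c{\eta\mu},\qquad d_1\ge2,\qquad d_2\ge C\Big[(\tau+\kappa)^2\log\frac{B(\tau+\kappa)}{\eta L}+\kappa WB\Big].$$
*For every $(W,N,B)$-monitor and every $\varepsilon>0$, there are a $C^\infty$ game $f\in\mathcal G(L,\mu)$ and a point $z$ such that*
$$\|\nabla_2f(T_f^iz)\|\ge\varepsilon\qquad\text{and}\qquad V_f(T_f^iz)\ge V_f(z)\qquad\text{for }i=0,1,\dots,W.$$
*In particular, the monitor is not a potential for $\mathcal G(L,\mu)$. The same holds for alternating updates in either order.*

A monitor may ignore part of its window. Thus, in sufficiently high dimension, even a monitor that reads a single iterate can show no progress for $\lfloor c/(\eta\mu)\rfloor$ consecutive steps while the gradient stays large.

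The theorem follows from a normalized statement about a periodic orbit.

**Lemma 1.** *There are absolute constants $C_0\ge2$ and $C$ with the following property. Suppose that $\tau>0$, $\eta\in(0,1]$, $W\eta\le N$, $d_1\ge2$ and*
$$d_2\ge C\big[(\tau+N)^2\log(2B(\tau+N)/\eta)+WNB\big].$$
*For every $(W,N,B)$-monitor there is a $C^\infty$ function $F$ on which τ-GDA has a periodic orbit $(z_k)$ such that, for each $k$, some $C^\infty$ game $f_k\in\mathcal G(C_0,1/(C_0N))$ satisfies*
$$T_{f_k}^iz_k=z_{k+i},\qquad \|\nabla_2f_k(z_{k+i})\|\ge\tfrac12,\qquad V_{f_k}(z_{k+i})=V_F(z_{k+i})\qquad(0\le i\le W).$$
*This also holds for alternating updates.*

The sequence $V_F(z_k)$ is periodic, so it attains a minimum. The monitor fails on the game $f_k$ attached to that minimum.

The function $F$ resembles a Penrose staircase. The maximizer climbs forever by flipping hidden bits one after another, while the minimizer descends at the same average rate along a circle. Three further ingredients make this look like a PŁ game.

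- A random translation prevents the monitor from locating distant parts of the staircase.
- A separate decoy chain keeps $\nabla_2F$ large at every point the monitor can find.
- The next lemma completes the visible portion to a game in the class.

**Lemma 2.** *Let $h>0$ and $\psi\in[0,1]$ be $C^\infty$ functions of $z=(x,y)$. Let $\nu\in(0,1]$ and $C_1\ge1$, and suppose that*

1. *$\|\nabla^2h\|\le C_1$;*
2. *$\|\nabla\psi\|\le C_1/(\nu\sqrt h)$ and $\|\nabla^2\psi\|\le C_1/(\nu^2h)$;*
3. *$\|\nabla_yh\|\ge\nu\sqrt h/C_1$ wherever $\psi>0$.*

*Then there is a $C^\infty$ function $\tilde h(x,y,\zeta)\ge0$, with $\zeta\in\mathbb R$, such that for a constant $C$ depending only on $C_1$,*
$$\|\nabla^2\tilde h\|\le C,\qquad \|\nabla_{(y,\zeta)}\tilde h\|^2\ge\nu^2\tilde h/C,\qquad \min_{y,\zeta}\tilde h(x,y,\zeta)=0\ \text{ for every }x.$$
*Moreover, if $\psi=1$ near $z$, then $\tilde h=h$ near $(z,0)$.*

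## 5 Upper Bound Analysis

We now turn to simultaneous updates. The following range of learning rates contains that of [1, Lemma 1] with $L_1=L_2=L$.

**Theorem 2.** *Let $\tau\ge7\kappa^2$ and $\eta\le1/(4L)$. Put $H=\lceil4/(\eta\mu)\rceil$ and $H'=\lceil\kappa\log(4/(\eta\mu))\rceil$. In every dimension, using only values and gradients:*

*(a) $\mathcal G(L,\mu)$ has a potential that can be evaluated either by a $(1,H,1)$-monitor or by an $(H,1,H)$-monitor;*

*(b) $\mathcal G(L,\mu)$ has a potential evaluated by a $(1,H'+1,1)$-monitor;*

*(c) on the nonconvex-SC subclass, $f+\frac2\mu\|\nabla_2f\|^2$ is a potential.*

*Each of these potentials satisfies $V_f\ge\inf\phi$ and*
$$V_f(T_fz)\le V_f(z)-\tfrac14\big(\gamma\|\nabla_1f(z)\|^2+\eta\|\nabla_2f(z)\|^2\big).$$

Part (a) uses a weighted sum along the trajectory, a device familiar from finite-step Lyapunov theory [14]. Combining the two theorems gives the following.

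**Corollary 1.** *Let $\kappa$ be large, $\tau\ge7\kappa^2$ and $\eta\le1/(4L)$. Consider potentials for $\mathcal G(L,\mu)$ whose budgets $(W,N,B)$ suffice in every dimension. With one round of queries, the least window $W$ is $\Theta(1/(\eta\mu))$. With $W=B=1$ and $\eta$ of order $1/L$, the least number of queries $N$ is $\Theta(\kappa)$.*

## 6 Discussion

The potential of [1] treats PŁ and SC games alike, but the two classes differ in what can be monitored. Under strong concavity, one query suffices. Under the PŁ condition, every potential costs as much, up to constants, as running gradient ascent on the inner problem to constant relative accuracy.

Theorem 1 has three limits. First, it concerns deterministic monitors in high dimension. Second, it concerns functions of a bounded window of iterates. Some such restriction is needed, since minus the iteration counter always decreases. Third, the hard games have non-unique best responses, as [1, Definition 1 and Lemma 1] allow. We do not prove the bound for games with unique best responses. Finally, when $\eta\ll1/L$, a logarithmic gap in the number of queries remains between Theorems 1 and 2.

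# Appendix

## A Preliminaries

The letter $C$ denotes an absolute constant that may change between occurrences. In Appendix B it may also depend on $C_1$. Fix the following $C^\infty$ functions on $\mathbb R$.

- $\chi$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- $\sigma(t)=1-\chi(4t)$. It vanishes for $t\le1/4$ and equals $1$ for $t\ge1/2$.
- $\alpha$ is odd and nondecreasing, with $\alpha(t)=t$ for $|t|\le1$ and $\alpha(t)=2$ for $t\ge2$.
- $\rho\ge0$ is supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\rho(t-j)=1$. In particular, $\int\rho=1$.
- $\Omega(t)=\int_{t-2}^{t+2}\rho$. It equals $1$ on $[-1,1]$ and vanishes outside $[-3,3]$.

**Fact 1.** If $h\ge0$ and $\|\nabla^2h\|\le C_1$ on a Euclidean space, then $\|\nabla h\|^2\le2C_1h$. If also $h>0$, then $\|\nabla\sqrt h\|\le\sqrt{C_1}$ and $\|\nabla^2\sqrt h\|\le C_1/\sqrt h$.

The first claim follows by taking a gradient step of length $1/C_1$. The others follow from the chain rule.

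**Fact 2** ([15, Theorem 2], [16, Lemma A.5]; constants as in [1, Lemmas 5 and 7]). Let $f\in\mathcal G(L,\mu)$. The distance from $y$ to $\arg\max f(x,\cdot)$ is at most $\|\nabla_2f(x,y)\|/\mu$. For any maximizer $y_*$, we have $\nabla\phi(x)=\nabla_1f(x,y_*)$. The gradient $\nabla\phi$ is $L(1+\kappa)$-Lipschitz.

## B Completion to a PŁ Function: Proof of Lemma 2

Let $\delta\in(0,1]$ be chosen below. Put $\ell=\delta\nu\sqrt h$ and $\varphi(t)=t\chi(t^2)$, and define
$$S=\nu\big(\zeta-\psi\,\ell\,\varphi(\zeta/\ell)\big),\qquad \varrho=\sqrt{h+S^2},\qquad R=\varrho-2S,\qquad \tilde h=R^2.$$
If $\psi=1$ near $z$, then $S=0$ near $(z,0)$, so $\tilde h=h$ there. Also $R(z,0)>0$, while $R(z,\zeta)\to-\infty$ as $\zeta\to+\infty$. Hence $\min_{y,\zeta}\tilde h=0$ for every $x$.

Near any point with $|\zeta|\ge2\ell$, we have $S=\nu\zeta$. If $|\zeta|<2\ell$, then $|S|\le2\sqrt h$, and so $\varrho\le3\sqrt h$.

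**The PŁ inequality.** We have
$$\nabla R=\frac{\nabla h}{2\varrho}-\Big(2-\frac S\varrho\Big)\nabla S,\qquad 1\le2-\frac S\varrho\le3.$$
If $\psi=0$ or $|\zeta|\ge2\ell$, then $\partial_\zeta S=\nu$, so $|\partial_\zeta R|\ge\nu$.

Otherwise, hypothesis 3 gives $\|\nabla_yh\|/(2\varrho)\ge\nu/(6C_1)$. Hypothesis 2 and Fact 1 give
$$\|\nabla_zS\|\le C\nu\big(\ell\|\nabla\psi\|+\|\nabla\ell\|\big)\le C\delta\nu,$$
with $C$ independent of $\delta$. Fix $\delta$, depending only on $C_1$, so that $\|\nabla_yR\|\ge\nu/(12C_1)$ in this case.

In both cases, $\|\nabla_{(y,\zeta)}\tilde h\|^2=4\tilde h\,\|\nabla_{(y,\zeta)}R\|^2\ge\nu^2\tilde h/C$.

**Smoothness.** As a function of $(\ell,\zeta)$, the expression $\ell\varphi(\zeta/\ell)$ is bounded by $C\ell$. Its first derivatives are bounded by $C$ and its second derivatives by $C/\ell$. We also have
$$\|\nabla\ell\|\le C,\qquad \|\nabla^2\ell\|\le C/\ell,\qquad \|\nabla\psi\|\le C/\ell,\qquad \|\nabla^2\psi\|\le C/\ell^2.$$
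Hence $\|\nabla S\|\le C$ and $\|\nabla^2S\|\le C\nu/\ell\le C/\sqrt h$. Since $\nabla^2S=0$ unless $\varrho\le3\sqrt h$, we get $\|\nabla^2S\|\le C/\varrho$.

It follows that $\varrho^2=h+S^2$ has Hessian bounded by $C$. Fact 1 then gives $\|\nabla R\|\le C$ and $\|\nabla^2R\|\le C/\varrho$. As $|R|\le3\varrho$, the Hessian $\nabla^2\tilde h=2\nabla R\nabla R^\top+2R\nabla^2R$ is bounded by $C$. ∎

## C The Hidden Cycle: Proof of Lemma 1

We take $d_1=2$. Additional coordinates of $x$ can be included in the term $\frac a2\|x\|^2$ below and set to zero on the orbit, with no other change. Put
$$m=\lceil1/\eta\rceil,\qquad \Delta=1/m,\qquad n=\lceil\max\{\tau,10N\}\rceil,\qquad M=4n.$$
Then $\eta/2\le\Delta\le\eta$, $W\Delta\le N$, $M\ge40N$ and $M\ge\tau$. Let $\mathrm d(j,t)$ denote the distance from $j-t$ to $M\mathbb Z$.

### C.1 A Periodic Orbit

Extend the coordinates of $u\in\mathbb R^M$ to all integer indices by $u_{j+M}=-u_j$. Define a curve $\xi(t)\in\mathbb R^M$ by
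$$\xi_j(t)=\alpha(t-j)\qquad\text{whenever }|t-j|\le M-2.$$
This is consistent with the sign rule. The curve is smooth and has period $2M$, and $\xi_j(t)=\pm2$ when $\mathrm d(j,t)\ge2$.

The gradient that moves the maximizer along this curve is
$$g(t)=\big(\xi(t+\Delta)-\xi(t)\big)/\eta.$$
Since $\Delta\le\eta$, the coordinates of $g$ and their first three derivatives are bounded by $C$. If $|t-j|<1$, then $g(t)$ is supported on the coordinates $j-3,\dots,j+3$.

Every product $g_i(t)\xi_i'(t)$ is nonnegative. An index $i$ with $t-i\in[-1,0]$ has $g_i(t)=\Delta/\eta$ and $\xi_i'(t)=1$. Consequently,
$$\|g(t)\|\ge\tfrac12,\qquad \tfrac12\le\langle g(t),\xi'(t)\rangle\le C. \tag{1}$$
This inner product has period one in $t$.

**Links.** For $j\in\mathbb Z$, define
$$K_j(u)=\int_{-\infty}^{u_j}\rho(t)\,\langle g(j+t),\xi'(j+t)\rangle\,dt+\rho(u_j)\sum_{|i-j|\le3}g_i(j+u_j)\,\alpha\big(u_i-\xi_i(j+u_j)\big).$$
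This is a smooth function of $u_{j-3},\dots,u_{j+3}$, bounded by $C$ together with its first three derivatives. Also $K_{j+2M}=K_j$, and
$$K_j=0\ \text{ if }u_j\le-1,\qquad K_j=\bar K\ \text{ if }u_j\ge1, \tag{2}$$
where $\bar K\in[1/2,C]$ does not depend on $j$. We claim that
$$\nabla K_j(\xi(t))=\rho(t-j)\,g(t)\qquad\text{for }|t-j|\le M-2. \tag{3}$$
If $|t-j|\ge1$, both sides vanish, by (2) and smoothness. Otherwise $j+u_j=t$, and all arguments of $\alpha$ in the sum are zero. The integral then has gradient $\rho(t-j)\langle g,\xi'\rangle\nabla u_j$. The second term has gradient $\rho(t-j)\big(g-\langle g,\xi'\rangle\nabla u_j\big)$. Adding these proves (3).

**Weights.** Choose $a,r>0$ by
$$1-\gamma a=\cos\frac{\pi\Delta}M,\qquad \frac{\gamma\bar KM}{\pi r^2}=\sin\frac{\pi\Delta}M. \tag{4}$$
Then $a\le\pi^2\tau/(2M^2)\le C$ and $r^2\ge M^2/(2\pi^2\tau)\ge M/C$.

Let $\vartheta(x)=(M/\pi)\arg x$, defined modulo $2M$. Using the representative with $|\vartheta(x)-j|\le M$, put
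$$\omega_j(x)=\chi\big(16(\|x\|/r-1)^2\big)\,\Omega\Big(\frac{\vartheta(x)-j}n\Big),\qquad G(x,u)=\sum_{j=1}^{2M}\omega_j(x)K_j(u).$$
Since $M/n=4$, each $\omega_j$ is a rotation of one fixed smooth, compactly supported function of $x/r$. Hence $\|\nabla^i\omega_j\|\le Cr^{-i}$ for $i\le3$.

Each coordinate of $u$ occurs in at most 14 links. A derivative of $G$ of order $i$ in $x$ and order $l$ in $u$, with $i+l\le3$, is therefore bounded by
$$Cr^{-i}M\ \ (l=0),\qquad Cr^{-i}\sqrt M\ \ (l=1),\qquad Cr^{-i}\ \ (l\ge2).$$
Since $r^2\ge M/C$, this gives
$$|G|\le CM,\qquad \|\nabla G\|\le C\sqrt M,\qquad \|\nabla^2G\|,\ \|\nabla^3G\|\le C. \tag{5}$$
The same bounds hold if any links are replaced by constants of size at most $C$.

**The orbit.** Let $\bar x(t)=r(\cos(\pi t/M),\sin(\pi t/M))$, and let $J$ be rotation by $\pi/2$. For $|t'-t|\le1$, we claim that
$$\nabla_uG(\bar x(t'),\xi(t))=g(t),\qquad \nabla_xG(\bar x(t'),\xi(t))=-\frac{\bar KM}{\pi r^2}J\bar x(t'). \tag{6}$$
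Only indices with $|j-t'|<3n$ contribute. The first identity follows from (3), because $\omega_j(\bar x(t'))=1$ whenever $\rho(t-j)\ne0$.

For the second, at $\bar x(t')$ we have
$$\nabla\omega_j=\frac1n\Big[\rho\Big(\frac{t'-j}n+2\Big)-\rho\Big(\frac{t'-j}n-2\Big)\Big]\nabla\vartheta,\qquad \nabla\vartheta=\frac M{\pi r^2}J\bar x(t').$$
By (2), $K_j(\xi(t))=0$ where the first term in the bracket is nonzero, and $K_j(\xi(t))=\bar K$ where the second is nonzero. Grouping $j$ by residue modulo $n$ shows that $\sum_j\rho((t'-j)/n-2)=n$. This proves (6).

By (4) and (6), τ-GDA on $\frac a2\|x\|^2+G$ maps $(\bar x(t),\xi(t))$ to $(\bar x(t+\Delta),\xi(t+\Delta))$. Since (6) allows $t'\ne t$, so do both alternating variants. The orbit closes after $2Mm$ steps.

### C.2 The Embedding and the Decoy

Write $y=(v,w,s)\in\mathbb R^{MD}\times\mathbb R^{ND}\times\mathbb R^{d_0}$, with $D$ and $d_0$ fixed in C.3. Split $v$ and $w$ into blocks of length $D$.

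Let $e_j$, for $1\le j\le M$, be supported on the $j$th block of $v$, with entries $\pm D^{-1/2}$ there. Define $b_1,\dots,b_N$ in the same way for $w$. These vectors and an offset $o\in\mathbb R^{MD}$ are also chosen in C.3. Set
$$u_j=\langle v-o,e_j\rangle,\qquad w_i=\langle w,b_i\rangle,$$
and regard $G$ as a function of $(x,v)$.

**Cutoffs.** For a constant $\lambda_0\in(0,1]$, define
$$P=\Big\|v-o-\sum_{j=1}^M\alpha(2u_j)e_j\Big\|^2,\qquad \theta=\chi(P/M),\qquad \Pi=M(1-\theta),$$
$$\lambda=\lambda_0\sqrt{1+\Pi/N},\qquad \beta=\chi(P/20)\big(1-\chi(16\|\nabla_uG\|^2)\big).$$
The function $(t-\alpha(2t))^2$ has bounded second derivative, so $\|\nabla^2P\|\le C$. Fact 1 and (5) now give
$$\|\nabla\theta\|\le\frac C{\sqrt M},\quad \|\nabla^2\theta\|\le\frac CM,\quad \|\nabla\lambda\|\le\frac C{\sqrt N},\quad \|\nabla^2\lambda\|\le\frac C{N\lambda},\quad \|\nabla\beta\|,\|\nabla^2\beta\|\le C. \tag{7}$$
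If $\beta\ne0$ at a point, then $P<40\le M$ and $\|\nabla_uG\|>1/4$ there. In particular, $\theta=1$ and $\lambda=\lambda_0$ near that point.

**The decoy chain.** For a constant $A_1\ge1$, and with the convention $w_0=1$, define
$$E(w)=\chi\Big(\frac{\|w\|^2}{A_1N}\Big)\sum_{i=1}^N\sigma(w_{i-1})\big(2+\alpha(w_i)\big).$$
Let $E_1$ be the same expression with only the term $i=1$. Uniformly in $A_1\ge1$,
$$0\le E_1\le E\le4N,\qquad \|\nabla E\|\le C\sqrt N,\qquad \|\nabla^2E\|\le C,$$
and $E_1$ and its first two derivatives are bounded by $C$.

For a sufficiently large absolute constant $A_1$,
$$\|\nabla E(w)-w\|\ge\tfrac12\qquad\text{unless }\ \|w\|^2\le A_1N\ \text{ and }\ w_N\ge\tfrac12. \tag{8}$$
Indeed, if $\|w\|^2>A_1N$, the left side is at least $(\sqrt{A_1}-C)\sqrt N$. Otherwise the cutoff equals one and has zero gradient. Take the first $i$ with $w_i<1/2$. Then $\sigma(w_{i-1})=1$ and $\sigma'\ge0$, so
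$$\langle\nabla E-w,b_i\rangle\ge\alpha'(w_i)-w_i\ge\tfrac12.$$

**The function $F$.** For a constant $A_2$ fixed in C.4, define
$$F=\frac a2\|x\|^2+\theta G-A_2\Pi-\frac12\|w\|^2+\lambda^2E(w/\lambda)-\lambda_0^2\,\beta\,E_1(w/\lambda_0). \tag{9}$$
It does not depend on $s$. Because $\lambda=\lambda_0$ wherever $\beta\ne0$, the last two terms together lie in $[0,4(N+\Pi)]$.

**Lemma 3.** *For a suitable absolute constant $\lambda_0$, we have $\|\nabla^2F\|\le C$, and $\|\nabla_2F\|\ge\lambda/2$ outside the set*
$$\mathcal B=\{\|w\|^2\le A_1N\lambda^2,\ w_N\ge\lambda/2\}.$$
*The same holds if $G$ is replaced, both in (9) and in $\beta$, by any smooth function satisfying (5).*

*Proof.* Consider a point outside $\mathcal B$. If $\beta=0$, then $\nabla_wF=\lambda(\nabla E(w/\lambda)-w/\lambda)$, and (8) applies. If $\beta\ne0$, then
$$\|\nabla_vF\|=\|\nabla_vG-\lambda_0^2E_1\nabla_v\beta\|\ge\tfrac14-C\lambda_0^2.$$
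This is at least $\lambda_0/2=\lambda/2$ when $\lambda_0$ is small.

For smoothness, (5) and (7) bound the Hessian of every term in (9) except $\lambda^2E(w/\lambda)$. That term is supported on $\|w\|^2\le2A_1N\lambda^2$. On this region, (7) shows that the map $\hat w=w/\lambda$ satisfies
$$\|\nabla\hat w\|\le C/\lambda,\qquad \|\nabla^2\hat w\|\le C/(\sqrt N\lambda^2). \tag{10}$$
Hence $E(\hat w)$ and its first two derivatives are bounded by $CN$, $C\sqrt N/\lambda$ and $C/\lambda^2$. The first two derivatives of $\lambda^2$ are bounded by $C\lambda/\sqrt N$ and $C/N$. The product rule finishes the proof. ∎

Define
$$v_k=o+\sum_{j=1}^M\xi_j(k\Delta)e_j,\qquad z_k=(\bar x(k\Delta),v_k,0,0).$$
At most four coordinates of $\xi(t)$ differ from $\pm2$, so $P(v_k)\le16$. By (1) and (6), $\theta=\beta=1$ near $z_k$. Also $E=E_1$ near $w=0$. Therefore
$$F=\tfrac a2\|x\|^2+G-\tfrac12\|w\|^2\qquad\text{near }z_k.$$
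The same holds near the intermediate points of the alternating updates. By C.1, $(z_k)$ is a periodic orbit of $F$, and $\|\nabla_2F(z_k)\|\ge1/2$.

### C.3 What the Monitor Can Find

Consider the run of the monitor on $F$ that computes $V_F(z_k)$. With $t=k\Delta$, put
$$I_i=\{1\le j\le M:\ \mathrm d(j,t)\le N+2+3i\},\qquad 0\le i\le N.$$
Call a query $(x,v,w,s)$ in round $i$ *tame* if both of the following hold.

- **(T1)** Either $\|v-v_k\|>6\sqrt M$, or $|\langle v-v_k,e_j\rangle|<1$ for all $j\notin I_{i-1}$.
- **(T2)** Either $\|w\|^2>4A_1M$, or $|w_j|<\lambda_0/4$ for all $j\ge i$.

We record two consequences. Since $\|v_k-o\|\le2\sqrt M$, the first alternative of (T1) gives $P>4M$. Hence $\theta=\beta=0$ and $\Pi=M$ near the query. Since $N\lambda^2\le2M$, the first alternative of (T2) gives $\|w\|^2>2A_1N\lambda^2$.

**Lemma 4.** *Let $D=\lceil CM\log(MmB)\rceil$ with $C$ sufficiently large. Then $o$, $(e_j)$ and $(b_i)$ can be chosen so that every query of every run on the orbit is tame.*

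*Proof.* Choose all signs independently and uniformly. Independently of them, choose $o$ uniformly from the grid $\{2lD^{-1/2}:l=1,\dots,Q\}^{MD}$, where $Q$ is a large integer. The probability space is finite, so no measurability is needed. Fix $k$.

*Step 1: a surrogate run.* Since $W\Delta\le N$, the monitor's input is determined by $v_k$ and $(e_j)_{j\in I_0}$. In the surrogate run, answer a query in round $i$ by evaluating (9), and its derivatives, with the following changes.

- If $\|v-v_k\|>6\sqrt M$, use $\theta=\beta=0$ and $\Pi=M$.
- Otherwise, use $u_j=\xi_j(t)+\langle v-v_k,e_j\rangle$ for $j\in I_i$. Replace each link whose index modulo $M$ is outside $I_{i-1}$ by the constant $K_j(\xi(t))$, and use
$$P=\Big\|v-v_k+\sum_{j\in I_{i-1}}\big(\xi_j(t)-\alpha(2u_j)\big)e_j\Big\|^2.$$
- In either case, keep only the first $i$ terms of $E$.

This answer depends only on the query, $v_k$, $(e_j)_{j\in I_i}$ and $b_1,\dots,b_i$.

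At a tame query it is the true answer. The first alternative of (T1) was treated above. Under the second, each $j\notin I_{i-1}$ has $|u_j|>1$ with the sign of $\xi_j(t)$. Near the query, $K_j$ and $K_{j+M}$ are therefore constant by (2), and $\alpha(2u_j)=\xi_j(t)$. The remaining links involve only coordinates in $I_i$. Under either alternative of (T2), the omitted terms of $E(w/\lambda)$ vanish near the query.

By induction on the round, if all surrogate queries are tame, then the surrogate run is the true run.

*Step 2: the offset hides the distant bits.* Put $o'=o+\sum_{j\notin I_0}\xi_j(t)e_j$, so that $v_k=o'+\sum_{j\in I_0}\xi_j(t)e_j$. The event that all surrogate queries are tame is determined by $(o',e,b)$.

Given $(e,b)$, the point $o'$ is $o$ shifted by at most one grid step in each coordinate. Thus the law of $(o',e,b)$ is within total variation $MD/Q$ of the law of $(o,e,b)$. At that cost, we may treat $o'$ as independent of $(e,b)$.

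*Step 3: concentration.* Under this independent law, the surrogate queries of round $i$ are independent of each $e_j$ with $j\notin I_{i-1}$ and each $b_j$ with $j\ge i$. For a fixed vector $q$, Hoeffding's inequality gives
$$\Pr\big(|\langle q,e_j\rangle|\ge p\big)\le2\exp\big(-p^2D/(2\|q\|^2)\big),$$
and likewise for $b_j$. A violation of (T1) requires $\|v-v_k\|^2\le36M$, and a violation of (T2) requires $\|w\|^2\le4A_1M$. The probability that run $k$ contains a query that is not tame is therefore at most
$$4MNB\,e^{-D/(CM)}+MD/Q.$$
There are $2Mm$ runs. For the stated $D$ and large $Q$, the sum of these bounds is less than one. ∎

Fix such a choice. The hypothesis on $d_2$ allows us to take $d_0=d_2-(M+N)D>(W+1)NB$.

### C.4 Cutting the Cycle

Fix $k$ and let $t=k\Delta$. Obtain $G^t$ from $G$ by replacing $K_j$ with the constant $K_j(\xi(t))$ whenever $\mathrm d(j,t)>5N$. Let $F^t$ be (9) with $G^t$ in place of $G$, including inside $\beta$. Lemma 3 applies to $F^t$. Define
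$$U(x)=\frac a2\|x\|^2+G(x,\xi(t))+A_2N,\qquad h=U-F^t.$$
The function $U$ is bounded below, and its Hessian is bounded by $C$. Regard $h$ as a function of $(x,v,w)$.

**The gap is controlled.** At most $CN$ links remain nonconstant, so $|G^t(x,u)-G(x,\xi(t))|\le CN$. Also $|(1-\theta)G^t|\le C\Pi$ by (5). Using the bound stated after (9), we obtain
$$\big|h-\tfrac12\|w\|^2-A_2(N+\Pi)\big|\le C(N+\Pi),$$
where $C$ does not depend on $A_2$. Fix the absolute constant $A_2$ so that
$$N+\Pi\le h-\tfrac12\|w\|^2\le2A_2(N+\Pi). \tag{11}$$
In particular, $h>0$ and $h\le CN\lambda^2+\frac12\|w\|^2$.

**Applying Lemma 2.** Take $\nu=N^{-1/2}$ and
$$\psi=1-\sigma(w_N/\lambda)\,\chi\Big(\frac{\|w\|^2}{A_1N\lambda^2}\Big).$$
Hypothesis 1 follows from Lemma 3.

For hypothesis 2, the derivatives of $\psi$ are supported on $\|w\|^2\le2A_1N\lambda^2$. On that region, (10) gives $\|\nabla\psi\|\le C/\lambda$ and $\|\nabla^2\psi\|\le C/\lambda^2$. Meanwhile, (11) gives $\nu\sqrt h\le C\lambda$.

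For hypothesis 3, note that $\psi=0$ on $\mathcal B$. Where $\psi>0$, Lemma 3 therefore gives $\lambda\le2\|\nabla_2h\|$. Differentiating (9) in $w$ gives $\|w\|\le\|\nabla_2h\|+C\sqrt N\lambda$. Hence $h\le CN\|\nabla_2h\|^2$.

All three hypotheses hold with an absolute constant $C_1$. Let $\tilde h$ be the function supplied by Lemma 2.

The runs on $F$ that start at $z_k,\dots,z_{k+W}$ make at most $(W+1)NB<d_0$ queries in total. Choose a unit vector $e_*\in\mathbb R^{d_0}$ orthogonal to the $s$-components of all these queries, and set
$$f_k(x,v,w,s)=U(x)-\tilde h\big(x,v,w,\langle s,e_*\rangle\big).$$
By Lemma 2, $\max_yf_k=U$, and $f_k\in\mathcal G(C_0,1/(C_0N))$ for an absolute constant $C_0\ge2$.

**The monitor cannot distinguish $f_k$ from $F$.** Consider a query in the run starting at $z_{k'}$, where $k\le k'\le k+W$. Its time $t'=k'\Delta$ lies in $[t,t+N]$.

Under the first alternative of (T1), $\theta=\beta=0$ near the query, so $F^t=F$ there. Under the second, let $\mathrm d(j,t)>5N$. Then $\mathrm d(j,t')>4N$, so $j$ lies outside the set $I_{N-1}$ of that run, and $\xi_j(t')=\xi_j(t)=\pm2$. Thus $|u_j-\xi_j(t)|<1$. By (2), $G^t=G$ near the query, and again $F^t=F$ there.

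Either alternative of (T2) gives $\psi=1$ near the query. Since $\langle s,e_*\rangle=0$ at the query, Lemma 2 gives $f_k=F^t=F$ near it.

The same conclusion holds near $z_k,\dots,z_{k+2W}$ and near the intermediate points of the alternating updates. At those points $w=s=0$, and $u_j=\xi_j(t)$ whenever $\mathrm d(j,t)>5N$, because their times lie in $[t,t+2N]$.

Thus $f_k$ has the trajectory $z_k,\dots,z_{k+2W}$, with the same gradients as $F$. Each of the $W+1$ runs receives the same input on $f_k$ as on $F$. By induction on the round, it makes the same queries and receives the same answers. Its output is therefore unchanged, which proves Lemma 1. ∎

## D Lower Bound: Proof of Theorem 1

Set $c=C_0^{-2}$. We may increase $N$ to $\lfloor c\kappa\rfloor$, which is at least $c\kappa/2$ for large $\kappa$.

For $R_0>0$, associate with a normalized game $\tilde f$ the game
$$f(z)=\frac L{C_0}R_0^2\,\tilde f(z/R_0).$$
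If $\tilde f\in\mathcal G(C_0,1/(C_0N))$, then $\|\nabla^2f\|\le L$ and $f$ has PŁ constant $L/(C_0^2N)\ge\mu$. So $f\in\mathcal G(L,\mu)$.

After dilation by $R_0$, τ-GDA on $f$ is τ-GDA on $\tilde f$ with the same $\tau$ and with $\tilde\eta=\eta L/C_0\le1$. Rescaling inputs, queries and answers turns the given monitor into a monitor for $\tilde f$. Moreover,
$$W\tilde\eta\le c\kappa/C_0\le N.$$
The dimension hypothesis of Theorem 1 implies that of Lemma 1, so the lemma applies.

Choose $k$ to minimize $V_F(z_k)$ over the periodic orbit, and take $\tilde f=f_k$ and $z=R_0z_k$. Then $V_f(T_f^iz)\ge V_f(z)$ for $0\le i\le W$. At these points, $\|\nabla_2f\|\ge LR_0/(2C_0)$. Choosing $R_0=2C_0\varepsilon/L$ at the outset completes the proof. ∎

## E Upper Bounds: Proof of Theorem 2

Along a trajectory $(z_k)$, put
$$X_k=\gamma\|\nabla_1f(z_k)\|^2,\qquad Y_k=\eta\|\nabla_2f(z_k)\|^2,\qquad h_k=\phi(x_k)-f(z_k),\qquad Z_k=\frac{Y_k}2-\frac{X_k}6.$$
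The PŁ inequality reads $0\le h_k\le Y_k/(2\eta\mu)$. Since $\gamma L\le1/(28\kappa^2)$ and $\eta L\le1/4$, smoothness gives
$$\big|f(z_{k+1})-f(z_k)+X_k-Y_k\big|\le\frac{X_k}{56}+\frac{Y_k}8. \tag{12}$$
By Fact 2, $\|\nabla\phi(x_k)-\nabla_1f(z_k)\|\le\kappa\|\nabla_2f(z_k)\|$. Therefore
$$\phi(x_{k+1})-\phi(x_k)\le-X_k+\sqrt{X_kY_k/7}+\frac{X_k}{28}.$$
Combining this with (12) and the inequality $\sqrt{XY/7}\le\frac2{21}X+\frac38Y$ yields
$$h_{k+1}-h_k\le-Z_k. \tag{13}$$

Suppose that a quantity $\hat h_k$ satisfies
$$\hat h_{k+1}-\hat h_k\le-Z_k+\frac{\eta\mu}4h_k. \tag{14}$$
The last term is at most $Y_k/8$. By (12), $V_k=f(z_k)+4\hat h_k$ then obeys
$$V_{k+1}-V_k\le-\frac{53}{168}X_k-\frac38Y_k\le-\frac{X_k+Y_k}4.$$

**Proof of (a).** Take
$$\hat h_k=\sum_{i=0}^{H-1}\Big(1-\frac{i+1}H\Big)Z_{k+i}.$$
By (13),
$$\hat h_{k+1}-\hat h_k=-Z_k+\frac1H\sum_{i=0}^{H-1}Z_{k+i}\le-Z_k+\frac{h_k}H,$$
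which gives (14). The value $V_k$ needs only values and gradients at $z_k,\dots,z_{k+H-1}$. These can be obtained by simulating the trajectory in $H$ rounds, or in one round if the iterates are supplied.

**Proof of (b).** Starting at $y_k$, take $H'$ gradient ascent steps of length $1/L$ on $f(x_k,\cdot)$, and let $\hat h_k$ be the resulting increase in $f$. This uses $H'+1$ queries. Each step multiplies the gap to the maximum by at most $1-1/\kappa$. Hence $(1-\eta\mu/4)h_k\le\hat h_k\le h_k$, and (13) gives (14).

**Proof of (c).** Write $q_k=\nabla_2f(z_k)$. Strong concavity and smoothness give
$$\|q_{k+1}\|\le(1-\eta\mu)\|q_k\|+L\gamma\|\nabla_1f(z_k)\|.$$
By convexity of the square,
$$\frac{\|q_{k+1}\|^2-\|q_k\|^2}\mu\le-Y_k+\frac{\kappa^2}\tau X_k\le-Y_k+\frac{X_k}7.$$
Together with (12), this shows that $f+\frac2\mu\|\nabla_2f\|^2$ decreases by at least $\frac{39}{56}X_k+\frac78Y_k$.

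**The potentials are bounded below.** By (13), the choice $\hat h_k=h_k$ also satisfies (14). Thus $f(z_k)+4h_k=\phi(x_k)+3h_k$ decreases by at least $(X_k+Y_k)/4$ at each step, and it is at least $\inf\phi$. It follows that $X_k$, $Y_k$ and $h_k$ tend to zero. For each of the three potentials, $V_k-\phi(x_k)\to0$. Since $V_k$ is nonincreasing, $V_0\ge\inf\phi$. ∎
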